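\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cN}{\mathcal N}
\newcommand{\tP}{\tilde P}
\newcommand{\tE}{\tilde E}

\title{Phylodynamic inference with a single founder: sharp limits of the bounded coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The bounded coalescent conditions the genealogy of a sample on reaching a common ancestor by a known time $\tau$. It has been proposed for populations descended from a single founder, where the bound holds for every sample at once. Samples of different sizes from one population must agree under subsampling, and bounded coalescents do not. We determine how far this limits the model, for tips sampled at one time and a population size trajectory $N_e(t)$ that is shared across sample sizes. Let $L=\int_0^\tau dt/N_e(t)$. As $n\to\infty$, some exchangeable population has genealogies that approach the bounded coalescent in total variation at all sample sizes from $n$ upwards if and only if $nL^{3/2}\to\infty$. If $nL^{3/2}\to0$, the smallest attainable distance tends to one, and between these regimes we find its exact limit. We then apply the bounded likelihood to a sample from a coalescent in which the whole population is conditioned to coalesce by $\tau$, with $L\to0$ and $N_e(t)$ known up to scale. The maximum likelihood estimator is infinite with probability tending to one if $nL$ has a limit below a constant $\beta_c\approx2.89$. It is consistent if and only if $nL\to\infty$, and its usual confidence interval then has the nominal coverage if and only if $n\gg L^{-4/3}\log^{2/3}(1/L)$.
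\end{abstract}

\begin{center}\small\textbf{Keywords:}
Bounded coalescent; Effective population size; Model misspecification; Sampling consistency; Total variation.
\end{center}

\section{Introduction}
Coalescent models connect the genealogy of a sample to the effective size $N_e(t)$ of the population from which it was drawn \citep{kingman}. When the sampled lineages are known to share an ancestor no older than $\tau$, it is natural to condition on this event. The resulting bounded coalescent was used for gene duplication by \citet{rasmussen} and studied for constant population size by \citet{carson}. \citet{tang} extend it to variable $N_e(t)$, with an exact simulation algorithm and methods for posterior inference. Their motivating examples include an epidemic with a known introduction time and a cell population grown from one founder.

In these two examples the bound is a fact about the population, and it holds for unsampled individuals too. The genealogy of $n$ individuals must have the same law whether we draw them directly or first draw a larger sample and then discard tips. The bounded coalescent lacks this property, so no population generates it at every sample size. In this work, we ask how closely any population can do so. The answer depends on the trajectory only through $L=\int_0^\tau dt/N_e(t)$, the bound in coalescent units, which is small when the conditioning is strong. We prove a lower bound over all exchangeable populations, with no assumption of neutrality or Markov structure, and construct populations that attain it asymptotically. The threshold is $n\asymp L^{-3/2}$. Above it, the bounded coalescent is an accurate description of a single-founder population. Below it, the bounded coalescents for a given trajectory cannot all be close to the samples of any one population.

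The discrepancy affects inference. \citet{carson} showed that ignoring the bound leads to underestimation of population size. We show that the bounded likelihood overcorrects when it is the whole population that is conditioned to coalesce. For a trajectory known up to scale, we find the asymptotic bias and the sample sizes at which it stops affecting consistency and coverage.

The closest earlier work is that of \citet{lambertschertzer}. They show that, for fixed $n$ and $L\to0$, the rescaled coalescent times of a conditioned Kingman sample become independent and uniform, and they point out that a shallow sample genealogy may reflect either the sampling or the whole population. Single founders have been studied in branching models, where the population size is random \citep{lambert,burden}, and through Wright--Fisher bridges \citep{schraiber}. Nested samples of the unconditioned coalescent were analysed by \citet{saunders}, and the role of sampling consistency in inference was emphasized for network models by \citet{shalizi}. We know of no earlier quantitative comparison of bounded coalescents across sample sizes.

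Our proofs represent the conditioning by an exponential tilt and a local limit theorem. This device is classical \citep{diaconis}, and large deviations of Kingman's coalescent were studied by \citet{depperschmidt}. The main new step shows that, near the threshold, all the discarded lineages together act on the sample through one statistic, the sum of its coalescent times. Appendix~\ref{app:tilt} sets up the tilted process and Appendix~\ref{app:proofs} contains the proofs.

\section{Bounded coalescent and founder coalescent}\label{sec:model}
All tips are sampled at time $0$, and time runs backwards. Let $\Lambda(t)=\int_0^t du/N_e(u)$, where $0<N_e(t)<\infty$, and assume that $L=\Lambda(\tau)$ is finite. In the standard coalescent, $k$ lineages become $k-1$ at rate $c_k/N_e(t)$, where $c_k=k(k-1)/2$. We measure time on the scale $\Lambda$, so that the rate is $c_k$ and the bound is $L$. On this scale, the coalescent times of $n$ tips are $T_n<\cdots<T_2$, and we write $F_n(L)=\pr(T_2\le L)$. The case $n=\infty$ is the whole population, and $F_\infty(L)>0$.

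The bounded coalescent $B_n$ is the law of the genealogy given $T_2\le L$. Its coalescent times have density proportional to
\begin{equation}\label{eq:density}
\exp\Big\{-\sum_{k=2}^n(k-1)t_k\Big\}\qquad(0<t_n<\cdots<t_2\le L).
\end{equation}
For $n\le m\le\infty$, let $B_{m\to n}$ be the law of the genealogy of the first $n$ tips under $B_m$. We call $Q_n=B_{\infty\to n}$ the \emph{founder coalescent}. It describes a sample from a population that descends entirely from one individual at time $\tau$.

We write $\|P-P'\|=\sup_A|P(A)-P'(A)|$ for total variation distance. Under every $B_{m\to n}$, each merger joins a uniformly chosen pair independently of the times. Distances between these laws can therefore be computed from the coalescent times alone.

\begin{proposition}\label{prop:order}
Let $2\le n\le m<m'\le\infty$ and $L>0$.
\begin{enumerate}
\item[(i)] The vector of coalescent times is stochastically larger under $B_{m'\to n}$ than under $B_{m\to n}$. Moreover, $B_{n+1\to n}\ne B_n$.
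\item[(ii)] $\|B_{m'\to n}-B_{m\to n}\|\le 1-F_{m'}(L)/F_m(L)\le 2/\{mF_\infty(L)\}$.
\end{enumerate}
\end{proposition}

\begin{remark}[Direction of the effect]
Requiring more lineages to coalesce in time makes the sample's coalescent times \emph{older}. The extra lineages must join the tree before the bound, which is easier when the tree is long. For two tips and $L\to0$, the limiting density of $T_2/L$ on $[0,1]$ is $1$ under $B_2$ and $2(1+u)/3$ under $B_{3\to2}$.
\end{remark}

\section{The bounded coalescent under subsampling}
\subsection{Comparison of two sample sizes}
Throughout, limits are taken as $n\to\infty$, and $L$ and $m$ may depend on $n$. Let $\theta=\theta(n,L)$ be the unique positive solution of
\begin{equation}\label{eq:theta}
\sum_{k=1}^n\frac1{\rho_k}=L,\qquad \rho_k=c_k+\theta .
\end{equation}
Define
\begin{equation}\label{eq:sigma}
\mu_i=\sum_{k=1}^n\frac{(k-1)^i}{\rho_k^2},\qquad
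\omega^2=\mu_2-\frac{\mu_1^2}{\mu_0},\qquad
\sigma_{m,n}=2\theta\omega\Big(\frac1n-\frac1m\Big).
\end{equation}
The relevant statistic is the sum of the coalescent times, with its standardized form:
\[
S_n=\sum_{k=2}^nT_k,\qquad Y_n=\frac{S_n-\bar s}{\omega},\qquad \bar s=\sum_{k=1}^n\frac{k-1}{\rho_k}.
\]

\begin{proposition}\label{prop:lan}
Suppose that $n\to\infty$, $L\to0$, $n\le m\le\infty$ and $\sigma_{m,n}\to\sigma<\infty$. Then
\[
\int\Big|\frac{dB_{m\to n}}{dB_n}-\exp\Big(\sigma Y_n-\frac{\sigma^2}2\Big)\Big|\,dB_n\to0 .
\]
The law of $Y_n$ converges in total variation to $\cN(0,1)$ under $B_n$ and to $\cN(\sigma,1)$ under $B_{m\to n}$.
\end{proposition}

Together with Proposition~\ref{prop:order}, this gives the distance uniformly in the bound and in the larger sample size. We denote the standard normal distribution function by $\Phi$.

\begin{theorem}\label{thm:uniform}
As $n\to\infty$,
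\[
\sup_{L>0}\ \sup_{n\le m\le\infty}\Big|\,\|B_{m\to n}-B_n\|-\{2\Phi(\sigma_{m,n}/2)-1\}\Big|\to0 .
\]
\end{theorem}

The sums in \eqref{eq:sigma} are evaluated in Appendix~\ref{app:tilt}. They give
\begin{align}
\sigma_{m,n}&\asymp\Big(\frac1n-\frac1m\Big)\min(n,1/L)^{3/2}&&(L\le1),\label{eq:order}\\
\sigma_{m,n}&\sim\pi(\pi^2-4)^{1/2}\Big(\frac1n-\frac1m\Big)L^{-3/2}&&(L\to0,\ nL\to\infty).\label{eq:const}
\end{align}
When $nL$ is bounded, the model is sensitive to the removal of a vanishing fraction of the tips.

\begin{corollary}\label{cor:few}
If $n\to\infty$ and $nL$ is bounded, then $\|B_{m\to n}-B_n\|$ tends to zero if and only if $(m-n)/n^{1/2}\to0$, and tends to one if and only if $(m-n)/n^{1/2}\to\infty$.
\end{corollary}

\subsection{A lower bound for all populations}
A \emph{population model} is a sequence $\Pi=(\Pi_m)$ of exchangeable laws for genealogies with $m$ tips, such that deleting the last tip under $\Pi_{m+1}$ gives $\Pi_m$. Uniform sampling from any infinite population produces such a sequence, whatever its reproduction, selection or spatial structure. The founder coalescent is one example. The smallest error with which a population can reproduce the bounded coalescent from sample size $n$ upwards is
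\[
D(n,L)=\inf_\Pi\ \sup_{n\le m<\infty}\|\Pi_m-B_m\| .
\]
Its limit is the total variation radius of a segment of normal distributions,
\[
\Psi(\sigma)=\inf_\nu\ \sup_{0\le x\le\sigma}\|\nu-\cN(x,1)\|,
\]
where $\nu$ ranges over probability laws on the real line. The triangle inequality and the choice $\nu=\cN(\sigma/2,1)$ give
\[
\Phi(\sigma/2)-1/2\le\Psi(\sigma)\le2\Phi(\sigma/4)-1 .
\]
Thus $\Psi(0)=0$ and $0<\Psi(\sigma)<1$ for $0<\sigma<\infty$. We set $\Psi(\infty)=1$.

\begin{theorem}\label{thm:minimax}
Suppose that $n\to\infty$ and $nL^{3/2}\to z\in[0,\infty]$, and put $\sigma=\pi(\pi^2-4)^{1/2}/z$. Then
\[
D(n,L)\to\Psi(\sigma),\qquad \|Q_n-B_n\|\to2\Phi(\sigma/2)-1 .
\]
In particular, $D(n,L)\to0$ if and only if $z=\infty$, and $D(n,L)\to1$ if and only if $z=0$.
\end{theorem}

For $0<z<\infty$, the limit of $D(n,L)$ is approached by reweighting the founder coalescent by a function of the population's coalescent times. These populations also have a single founder.

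\begin{remark}[Comparison of the conditioning events]\label{rem:events}
Proposition~\ref{prop:order}(ii) cannot locate the threshold. If $L^{-3/2}\ll n\ll L^{-2}$, then $F_\infty(L)/F_n(L)\to0$. In this range, coalescence of the sample by $\tau$ leaves coalescence of the population very unlikely, and yet the two conditioned sample genealogies are indistinguishable.
\end{remark}

\section{Inference of \texorpdfstring{$N_e(t)$}{Ne(t)}}
We now take $N_e(t)=N\psi(t)$, with $\psi$ known and $N$ unknown, and assume that the genealogy is observed. Constant population size is the case $\psi=1$. Since $L$ is inversely proportional to $N$, we can use $L$ as the parameter. The ratios $T_k/L$ are observable, and by \eqref{eq:density} the bounded likelihood at a candidate value $x$ of $L$ is proportional to
\[
\frac{x^{n-1}e^{-xH}}{F_n(x)},\qquad H=\frac1L\sum_{k=2}^n(k-1)T_k .
\]
This is an exponential family that extends continuously to $x=0$, where the $T_k/L$ are uniform order statistics. The mean of $H$ under the value $x$ is
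\begin{equation}\label{eq:mean}
e_n(x)=\frac{n-1}x-\frac{F_n'(x)}{F_n(x)},
\end{equation}
which decreases strictly from $e_n(0)=(n^2-1)/6$ to zero. The maximum likelihood estimator $\hat L$ solves $e_n(\hat L)=H$ if $H<e_n(0)$, and is zero otherwise. The estimator of $N$ satisfies $\hat N/N=L/\hat L$. It increases with every coalescent time, so by Proposition~\ref{prop:order} it is stochastically larger under $Q_n$ than under $B_n$, for all $n$ and $L$.

To quantify the bias, define for $\beta\ge0$ and $0<\alpha<\pi/2$
\[
G(\beta)=\int_0^1\Big(1+\frac\beta\pi\tan\frac{\pi u}2\Big)^{-2}du,\qquad
G_0(2\alpha\tan\alpha)=\frac1{\alpha\tan\alpha}-\frac1{\tan^2\alpha}.
\]
Both functions decrease strictly to zero, $G$ from $1$ and $G_0$ from $1/3$. Let $\beta_c\approx2.89$ be the solution of $G(\beta_c)=1/3$.

\begin{theorem}\label{thm:mle}
Suppose that $n\to\infty$, $L\to0$ and $nL\to\beta\in[0,\infty]$.
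\begin{enumerate}
\item[(i)] Under $Q_n$, if $\beta<\beta_c$ then $\pr(\hat N=\infty)\to1$. If $\beta=\beta_c$ then $\hat N/N\to\infty$ in probability. If $\beta_c<\beta<\infty$ then, in probability,
\[
\frac{\hat N}N\to\frac{\beta}{G_0^{-1}\{G(\beta)\}}>1 .
\]
\item[(ii)] Under $Q_n$, if $\beta=\infty$ then $\hat N/N\to1$ in probability and
\[
n^{1/2}\Big(\frac{\hat N}N-1\Big)=\zeta_n+b_n+o_p(1+b_n),\qquad b_n=\frac{2\pi^2\log(nL)}{n^{3/2}L^2},
\]
where $\zeta_n$ converges in distribution to $\cN(0,1)$.
\item[(iii)] Under $B_n$, $\hat N/N\to1$ in probability whenever $\beta>0$. If $\beta=\infty$, then $n^{1/2}(\hat N/N-1)$ converges in distribution to $\cN(0,1)$.
\end{enumerate}
\end{theorem}

The limit in (i) is about $1.8$ at $\beta=5$ and $1.2$ at $\beta=10$. When $\beta=\infty$, part (iii) justifies the usual interval $\{N:n^{1/2}|\hat N/N-1|\le1.96\}$ under the bounded coalescent. Under the founder coalescent it has the nominal asymptotic coverage if and only if $b_n\to0$, that is, if and only if $n\gg L^{-4/3}\log^{2/3}(1/L)$. Its coverage tends to zero if $b_n\to\infty$.

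\begin{remark}[A corrected estimator]
The proof shows that $2H/n^2\to G(\beta)$ in probability under $Q_n$. For $0<\beta<\infty$, the estimator $\check L=G^{-1}(2H/n^2)/n$ therefore satisfies $\check L/L\to1$ in probability. The failure in (i) comes from the likelihood, and the data do identify $N$.
\end{remark}

\section{Discussion}
For a single-founder population with $L\to0$, we have found three distinct sample size requirements. The bounded likelihood gives a consistent scale estimate when $n\gg L^{-1}$, valid intervals when $n\gg L^{-4/3}\log^{2/3}(1/L)$, and the correct law of the genealogy when $n\gg L^{-3/2}$. The last requirement cannot be relaxed by choosing another population model.

The three inference experiments of \citet{tang} have $n=100$ and $L$ approximately $1$, $0.34$ and $0.27$. At these values the limit formula for $\|Q_n-B_n\|$ in Theorem~\ref{thm:minimax} gives about $0.03$, $0.15$ and $0.21$. These numbers evaluate a limit and are not finite-sample bounds. The experiments themselves draw data from $B_n$ and are unaffected. More generally, $B_n$ is exactly the right law for a sample from an unconditioned population that is retained because it coalesces by $\tau$.

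Our results assume one sampling time and an observed genealogy, and they compare sample sizes under a common trajectory. A flexible fit may absorb part of the discrepancy by changing the trajectory with the sample size. Theorem~\ref{thm:mle} treats only a scale parameter. The corresponding distortion of a nonparametric posterior, and the thresholds under serial sampling, remain open.

\begin{thebibliography}{99}
\bibitem[Burden and Griffiths(2025)]{burden} C.~J. Burden and R.~C. Griffiths. The Feller diffusion conditioned on a single ancestral founder. arXiv:2504.19428, 2025.
\bibitem[Carson et~al.(2022)]{carson} J.~Carson, A.~Ledda, L.~Ferretti, M.~Keeling and X.~Didelot. The bounded coalescent model: conditioning a genealogy on a minimum root date. \emph{J. Theor. Biol.}, 548:111186, 2022.
\bibitem[Cule and Samworth(2010)]{cule} M.~Cule and R.~Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.}, 4:254--270, 2010.
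\bibitem[Depperschmidt et~al.(2015)]{depperschmidt} A.~Depperschmidt, P.~Pfaffelhuber and A.~Scheuringer. Some large deviations in Kingman's coalescent. \emph{Electron. Commun. Probab.}, 20, 2015.
\bibitem[Diaconis and Freedman(1988)]{diaconis} P.~Diaconis and D.~A. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.}, 1:381--410, 1988.
\bibitem[Karlin and Rinott(1980)]{karlin} S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities. I. \emph{J. Multivariate Anal.}, 10:467--498, 1980.
\bibitem[Kingman(1982)]{kingman} J.~F.~C. Kingman. The coalescent. \emph{Stochastic Process. Appl.}, 13:235--248, 1982.
\bibitem[Lambert(2018)]{lambert} A.~Lambert. The coalescent of a sample from a binary branching process. \emph{Theor. Popul. Biol.}, 122:30--35, 2018.
\bibitem[Lambert and Schertzer(2019)]{lambertschertzer} A.~Lambert and E.~Schertzer. Recovering the Brownian coalescent point process from the Kingman coalescent by conditional sampling. \emph{Bernoulli}, 25:148--173, 2019.
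\bibitem[Rasmussen and Kellis(2012)]{rasmussen} M.~D. Rasmussen and M.~Kellis. Unified modeling of gene duplication, loss, and coalescence using a locus tree. \emph{Genome Res.}, 22:755--765, 2012.
\bibitem[Saunders et~al.(1984)]{saunders} I.~W. Saunders, S.~Tavar\'e and G.~A. Watterson. On the genealogy of nested subsamples from a haploid population. \emph{Adv. Appl. Probab.}, 16:471--491, 1984.
\bibitem[Schraiber et~al.(2013)]{schraiber} J.~G. Schraiber, R.~C. Griffiths and S.~N. Evans. Analysis and rejection sampling of Wright--Fisher diffusion bridges. \emph{Theor. Popul. Biol.}, 89:64--74, 2013.
\bibitem[Shalizi and Rinaldo(2013)]{shalizi} C.~R. Shalizi and A.~Rinaldo. Consistency under sampling of exponential random graph models. \emph{Ann. Statist.}, 41:508--535, 2013.
\bibitem[Tang et~al.(2026)]{tang} B.~Tang, S.~Li and J.~A. Palacios. Phylodynamic inference with the bounded coalescent: a point process perspective. arXiv:2609.29035, 2026.
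\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{The tilted coalescent}\label{app:tilt}
We write $C$ for an absolute constant that may change between occurrences, and $\phi$ for the standard normal density.

\subsection{Orders of magnitude}
Let $\theta\ge1$, $2\le n\le\infty$ and $\kappa=\min(n,\theta^{1/2})$. Since $\rho_k\asymp k^2+\theta$, splitting each sum at $k=\kappa$ gives
\begin{equation}\label{eq:orders}
\sum_{k\le n}\frac1{\rho_k}\asymp\frac\kappa\theta,\qquad
\mu_i\asymp\frac{\kappa^{i+1}}{\theta^2}\ \ (i=0,1,2),\qquad
\omega^2\asymp\frac{\kappa^3}{\theta^2},\qquad
\max_{k\le n}\frac{\theta k}{\rho_k}\le C\kappa .
\end{equation}
For the lower bound on $\omega^2=\min_x\sum_k(k-1-x)^2\rho_k^{-2}$, keep the terms with $k\le\max(2,\kappa)$.

If $\theta=\theta(n,L)$ and $L\le1$, then $\theta\ge1/L\ge1$, and the first relation gives $\kappa\asymp\min(n,1/L)$. This proves \eqref{eq:order}. If $L\to0$ and $nL\to\infty$, or if $L\to0$ and $n=\infty$, put $a=(2\theta)^{1/2}$. Comparison with integrals in which $\rho_k$ is replaced by $(k^2+a^2)/2$ gives $L\sim\pi/a$, $\mu_0\sim\pi/a^3$, $\mu_1\sim2/a^2$ and $\mu_2\sim\pi/a$. Hence
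\begin{equation}\label{eq:asym}
\theta\sim\frac{\pi^2}{2L^2},\qquad\omega^2\sim\frac{(\pi^2-4)L}{\pi^2},
\end{equation}
which proves \eqref{eq:const}.

\begin{lemma}\label{lem:llt}
Consider a sequence of vectors in $\mathbb R^d$, $d\le2$, each a sum of fixed vectors multiplied by independent centred standard exponential variables. Suppose that each has identity covariance and that the largest norm of a coefficient tends to zero. Then their densities $\varphi_n$ are log-concave, and for every $A>0$,
\[
\sup_x e^{A|x|}\Big|\varphi_n(x)-\prod_{i=1}^d\phi(x_i)\Big|\to0 .
\]
\end{lemma}
\begin{proof}
Lyapunov's theorem gives weak convergence. Log-concavity is preserved by linear maps and weak limits. By \citet[Proposition~2]{cule}, if log-concave densities converge weakly to a continuous density bounded by $e^{b-A_0|x|}$, then they converge uniformly with weight $e^{A|x|}$ for every $A<A_0$.
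\end{proof}

\subsection{Removing the conditioning}
Fix $2\le n\le m\le\infty$, with $n$ finite, and $\theta>0$. In a coalescent with $m$ tips, let $K_j$ be the number of ancestors of the first $n$ tips while there are $j$ lineages. Read downwards in $j$, the sequence $K$ is a Markov chain started from $n$ and independent of the waiting times. Given the past, $I_j=K_j-K_{j-1}$ is a Bernoulli variable with mean
\[
p_j=c_{K_j}/c_j\qquad(j\ge2).
\]
Under the \emph{tilted law} $\tP$, with expectation $\tE$, let $W_j$ $(1\le j\le m)$ be exponential with rates $\rho_j=c_j+\theta$, independent of each other and of $K$. Let $f$ be the density of $U=\sum_{j\ge1}W_j$, and define
\[
\mathcal E=\{U-W_1\le L<U\},\qquad P=\tP(\,\cdot\mid\mathcal E).
\]
Since $\rho_1=\theta$, we have $\tP(\mathcal E)=f(L)/\theta$. Given the other variables, $\mathcal E$ has probability $e^{-\theta(L-\sum_{j\ge2}W_j)}$ when $\sum_{j\ge2}W_j\le L$, and this factor cancels the tilt. Thus, for any $\theta$, the $W_j$ with $j\ge2$ are under $P$ the intercoalescent times of $B_m$. The variables $V_k=\sum_{j:K_j=k}W_j$ $(2\le k\le n)$ are those of $B_{m\to n}$.

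\begin{lemma}\label{lem:transfer}
Suppose that $\theta\to\infty$, $m\to\infty$ and $L-\tE(U)=O\{\var(U)^{1/2}\}$. For $2\le j\le m$, let $\xi_j$ be a function of $K$ and $W_j$.
\begin{enumerate}
\item[(i)] If the sums of $\xi_j$ over even $j$ and over odd $j$ are both $o_p(1)$ under $\tP$, then $\sum_j\xi_j=o_p(1)$ under $P$. Consequently, under $P$, the sum is $O_p(\sum_j\tE|\xi_j|)$. It is also $O_p\{(\sum_j\tE\xi_j^2)^{1/2}\}$ if the $\xi_j$ are centred and uncorrelated under $\tP$.
\item[(ii)] If $\ell<m$ and $\ell/\theta^{1/2}\to\infty$, the laws of $\{K,(W_j)_{j>\ell}\}$ under $P$ and $\tP$ differ by $o(1)$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
For a set $J$ of indices not containing $1$, the density of $\{K,(W_j)_{j\in J}\}$ under $P$ relative to $\tP$ is
\[
f_{J^c}\Big(L-\sum_{j\in J}W_j\Big)\Big/f(L),
\]
where $f_{J^c}$ is the density of $\sum_{j\notin J}W_j$. By \eqref{eq:orders}, each $W_j$ carries a vanishing fraction of $s^2=\var(U)$. Lemma~\ref{lem:llt} shows that $sf(L)$ is bounded away from zero. If $J$ consists of the even indices, or of the odd indices above $1$, its complement carries a fraction of $s^2$ bounded away from zero. Then $\sup f_{J^c}=O(1/s)$ and the density ratio is bounded, which proves (i). In (ii), the sum over $J=\{j>\ell\}$ has variance $O(\ell^{-3})=o(s^2)$. By Lemma~\ref{lem:llt} the ratio tends to one in probability, and hence in mean, under $\tP$.
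\end{proof}

\begin{lemma}\label{lem:deriv}
If $n\to\infty$ and $x\to0$, then $xF_n'(x)/F_n(x)=x\theta(n,x)+o(\kappa^{1/2})$, where $\kappa\asymp\min(n,1/x)$.
\end{lemma}
\begin{proof}
Take $m=n$ and $\theta=\theta(n,x)$. Then $U$ has mean $x$, variance $\mu_0$ and density $f(y)\propto e^{-\theta y}F_n(y)$. Its standardized log-density is concave and converges to $\log\phi$, so the derivative at zero tends to zero. Thus $F_n'(x)/F_n(x)-\theta=o(\mu_0^{-1/2})$. Finally, $x\mu_0^{-1/2}\asymp\kappa^{1/2}$ by \eqref{eq:orders}.
\end{proof}

\subsection{Ancestors of the subsample}
Put
\[
\epsilon=\frac1n-\frac1m,\qquad M_j=\frac1{K_j}-\frac1j\ge0,\qquad\bar K_j=\frac1{\epsilon+1/j}.
\]
Both $K_j$ and $\bar K_j$ are at most $\min(j,n)$. With $k=K_j$ we have $kM_j=(j-k)/j\le1$ and
\[
1-p_j=kM_j\Big(2-\frac{j-k-1}{j-1}\Big).
\]
Treating $k=j$ and $k<j$ separately gives
\begin{equation}\label{eq:p}
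2kM_j-(kM_j)^2\le1-p_j\le2kM_j .
\end{equation}

\begin{lemma}\label{lem:chain}
For $2\le j\le m$,
\[
E(M_j)\le\epsilon,\qquad E(M_j-\epsilon)^2\le C\Big(\frac\epsilon{j^2}+\frac{\epsilon^2}j\Big),\qquad E|K_j-\bar K_j|\le Cn^{-1/2}\bar K_j .
\]
In particular, $\pr(K_2=1)\le2\epsilon$.
\end{lemma}
\begin{proof}
Let $m$ be finite. If $k=K_j\ge2$, then $M_{j-1}-M_j=(I_j-p_j)/\{k(k-1)\}$. Hence the process $M^*$ obtained by stopping $M$ when $K$ reaches $1$ is a martingale started from $\epsilon$. By \eqref{eq:p} and $1/(k-1)\le2/k$, the conditional variance of its increment is
\[
\frac{1-p_j}{k(k-1)j(j-1)}\le\frac{4M_j(M_j+1/j)}{j(j-1)} .
\]
The variances $v_j=\var(M_j^*)$ therefore satisfy $v_m=0$ and
\[
v_{j-1}\le v_j+\frac{4(v_j+\epsilon^2+\epsilon/j)}{j(j-1)} .
\]
Iterating gives $v_j\le4e^4(\epsilon^2/j+\epsilon/j^2)$. After stopping, $\epsilon\le1/2\le M_j\le M_j^*$ for $j\ge2$, so the first two bounds hold for $M_j$. The third follows from $K_j-\bar K_j=K_j\bar K_j(\epsilon-M_j)$, together with $K_j\le\min(j,n)$ and $\epsilon\le1/n$. The last statement follows because $M_2=1/2$ when $K_2=1$.

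For $m=\infty$, condition on $K_{m'}=n$, an event whose probability tends to one, and let $m'\to\infty$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
For (ii), couple the standard coalescents of all sizes. The event that $m'$ tips coalesce by $L$ is contained in the event that the first $m$ do, which gives the first inequality. The root time for $m'$ tips is distributed as the root time for $m$ tips plus an independent variable of mean at most $\sum_{j>m}1/c_j=2/m$. The root time for $m$ tips has a standard exponential summand, so its density is at most one. Hence $F_m(L)-F_{m'}(L)\le2/m$.

For (i), given a standard genealogy with $m$ tips, an additional lineage joins it at a rate equal to the current number of lineages. On $\{T_2\le L\}$, this rate integrates over $[0,L]$ to $L+S_m$. Therefore
\[
\frac{dB_{m+1\to m}}{dB_m}\propto1-e^{-L-S_m},
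\]
a nonconstant increasing function of the times. The density $h$ in \eqref{eq:density} satisfies $h(s\vee t)h(s\wedge t)\ge h(s)h(t)$. Under such a density, bounded increasing functions have nonnegative covariance \citep{karlin}. So the times are stochastically larger under $B_{m+1\to m}$ than under $B_m$. The times of the first $n$ tips are a subset of these times, with indices determined by $K$. Under both laws, $K$ has the same distribution and is independent of the times, so the ordering passes to the subsample. Induction gives finite $m'$, and (ii) gives $m'=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lan}]
By Proposition~\ref{prop:order}(ii), we may replace $m=\infty$ by a sufficiently large finite value. Take $\theta=\theta(n,L)$ and $\kappa=\min(n,\theta^{1/2})$, so that $\theta,\kappa\to\infty$. By \eqref{eq:orders},
\begin{equation}\label{eq:small}
\epsilon\kappa^{3/2}=O(1),\qquad\epsilon\kappa\to0 .
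\end{equation}
If $\kappa=n$, this forces $n/m\to1$. In all cases, therefore, $\min(m,\theta^{1/2})\le2\kappa$ eventually, and
\begin{equation}\label{eq:weights}
\theta/\rho_j\le C\min(1,\kappa^2/j^2)\qquad(j\le m).
\end{equation}

\smallskip\noindent(i) \emph{A comparison law.}
Define
\[
r_k=\rho_k-2\epsilon\theta(k-1)\qquad(1\le k\le n).
\]
By \eqref{eq:orders} and \eqref{eq:small}, $r_k/\rho_k\to1$ uniformly in $k$, and $r_1=\theta$. For independent exponential variables $V_1,\ldots,V_n$ with rates $r_k$, let $f_R$ be the density of their sum, and let $R$ be the law of $(V_2,\ldots,V_n)$ given that the sum is $L$. With rates $\rho_k$, the same construction gives $B_n$. Since $S_n=\sum_k(k-1)V_k$,
\[
dR/dB_n\propto\exp(2\epsilon\theta S_n)\propto\exp(\sigma_{m,n}Y_n).
\]

Under the rates $\rho_k$ and without conditioning, put
\[
X=\mu_0^{-1/2}\sum_{k=1}^n\Big(V_k-\frac1{\rho_k}\Big),\qquad
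Y=\frac1\omega\sum_{k=1}^n\Big(k-1-\frac{\mu_1}{\mu_0}\Big)\Big(V_k-\frac1{\rho_k}\Big).
\]
These variables are uncorrelated with unit variance. By \eqref{eq:orders}, the coefficients of the standard exponentials $\rho_kV_k$ are $O(\kappa^{-1/2})$, so Lemma~\ref{lem:llt} applies to their joint density $\varphi_n$. The conditioning event is $X=0$, on which $Y=Y_n$. Changing the rates to $r_k$ tilts $\varphi_n(x,y)$ by $\exp(\delta x+\sigma_{m,n}y)$, where
\[
\delta=2\epsilon\theta\mu_1\mu_0^{-1/2}=O(\epsilon\kappa^{3/2})=O(1).
\]
The weighted uniform convergence in Lemma~\ref{lem:llt} now proves the proposition with $R$ in place of $B_{m\to n}$. It also gives
\begin{equation}\label{eq:fR}
\mu_0^{1/2}f_R(L)=\phi(\delta)+o(1).
\end{equation}
It remains to show that $\|B_{m\to n}-R\|\to0$.

\smallskip\noindent(ii) \emph{The normalizing constants agree.}
We may assume that $m>n$. Under $\tP$, the mean of $U$ is $L+\eta$, where $\eta=\sum_{n<j\le m}\rho_j^{-1}$. For $n<j\le m$, the upper bound in \eqref{eq:p} gives $1-c_n/c_j\le2(1-n/j)\le2n\epsilon$. Hence
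\[
0\le1-\frac{c_n/\rho_n}{c_j/\rho_j}=\frac\theta{\rho_n}\Big(1-\frac{c_n}{c_j}\Big)\le C\epsilon\kappa\to0 .
\]
Since $\sum_{n<j\le m}1/c_j=2\epsilon$, it follows that $\eta\sim2\epsilon c_n/\rho_n$. Also $\rho_k-\rho_{k-1}=k-1$ and $\rho_k/\rho_{k-1}=1+O(\theta^{-1/2})$ uniformly in $k$, so
\[
\mu_1\sim\sum_{k=2}^n\frac{k-1}{\rho_{k-1}\rho_k}=\frac1\theta-\frac1{\rho_n}=\frac{c_n}{\theta\rho_n}.
\]
Thus $\eta\mu_0^{-1/2}=\delta+o(1)$. The variance of $U$ exceeds $\mu_0$ by at most $\eta/\theta=O(\mu_0\kappa^{-1/2})$. Lemma~\ref{lem:llt} and \eqref{eq:fR} give $f_R(L)/f(L)\to1$, and the hypotheses of Lemma~\ref{lem:transfer} hold.

\smallskip\noindent(iii) \emph{A change of measure.}
Under $\tP$, while there are $j\ge2$ lineages and $K_j=k$, the subsample coalesces at rate $q_j=\rho_jp_j=c_k+\theta p_j$. Other mergers occur at rate $u_j=\rho_j-q_j$. Define $Z=\prod_{j=2}^mZ_j$, where
\[
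Z_j=(r_k/q_j)^{I_j}\exp\{(q_j-r_k)W_j\}\quad\text{if }k\ge2,\qquad Z_j=1\quad\text{if }k=1 .
\]
Multiplying $\tP$ by $Z$ replaces $q_j$ by $r_k$ while $k\ge2$, and leaves $u_j$ unchanged. The subsample then evolves autonomously. Its waiting times $V_2,\ldots,V_n$ are independent exponentials with rates $r_k$, and $W_1$ is independent of them with rate $r_1$. On $\{K_2=2\}$ we have $\sum_{k\ge2}V_k=\sum_{j\ge2}W_j$. For every set $A$, therefore,
\[
\tE(Z;\ \mathcal E,\ K_2=2,\ V\in A)\le f_R(L)R(A)/\theta .
\]
Dividing by $\tP(\mathcal E)=f(L)/\theta$ and using (ii) gives
\begin{equation}\label{eq:dom}
E_P(Z;\ K_2=2,\ V\in A)\le\{1+o(1)\}R(A).
\end{equation}
By Lemma~\ref{lem:chain}, $P(K_2=2)\to1$. If $Z\to1$ in $P$-probability, then \eqref{eq:dom} gives $B_{m\to n}(A)\le R(A)+o(1)$ uniformly in $A$, as required.

\smallskip\noindent(iv) \emph{The likelihood ratio tends to one.}
Put $\xi_j=Z_j^{1/2}-1$, and let $\mathcal F_j$ be the history up to arrival at $j$ lineages. For $k=K_j\ge2$, direct integration gives $\tE(Z_j\mid\mathcal F_j)=1$ and
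\[
h_j:=-\tE(\xi_j\mid\mathcal F_j)=\frac{(q_j^{1/2}-r_k^{1/2})^2}{2u_j+q_j+r_k}\le\frac{(q_j-r_k)^2}{r_k\rho_j},\qquad
\tE(\xi_j^2\mid\mathcal F_j)=2h_j .
\]
For $k=1$, set $h_j=0$. By \eqref{eq:p}, $kM_j\le1$ and $k\epsilon\le1$,
\[
|q_j-r_k|=\theta|p_j-1+2\epsilon(k-1)|\le\theta\big(4k|M_j-\epsilon|+\epsilon^2k^2+2\epsilon\big).
\]
Moreover $\theta/r_k\le C$ and $\theta k^2/r_k\le C\min(j,\kappa)^2$. Lemma~\ref{lem:chain} and $\epsilon\kappa\le1$ now give
\[
\tE(h_j)\le C\,\frac\theta{\rho_j}\big\{\epsilon+\epsilon^4\kappa^2\min(j,n)^2\big\}.
\]
Summing with \eqref{eq:weights}, and using $n\epsilon\le1$ and \eqref{eq:small}, we obtain
\[
\sum_{j=2}^m\tE(h_j)\le C(\epsilon\kappa+n\epsilon^4\kappa^4)=O(\kappa^{-1/2}).
\]
For any deterministic index set $J$, the martingale sum $\sum_{j\in J}(\xi_j+h_j)$ has variance at most $2\sum_j\tE(h_j)$. Hence $\sum_{j\in J}\xi_j$ and $\sum_{j\in J}\xi_j^2$ are both $o_p(1)$ under $\tP$, and so is $\sum_{j\in J}\log Z_j=2\sum_{j\in J}\log(1+\xi_j)$. Lemma~\ref{lem:transfer}(i) gives $\log Z=o_p(1)$ under $P$.
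\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform} and Corollary~\ref{cor:few}]
By passing to subsequences, it suffices to treat three cases.

If $L$ is bounded away from zero, the distance tends to zero by Proposition~\ref{prop:order}(ii). In this case $\theta$ is bounded and $\mu_2\le\sum_{k\ge2}4/k^2$, so $\sigma_{m,n}\to0$ too.

If $L\to0$ and $\sigma_{m,n}\to\sigma<\infty$, Proposition~\ref{prop:lan} shows that the distance tends to $\|\cN(\sigma,1)-\cN(0,1)\|=2\Phi(\sigma/2)-1$.

If $L\to0$ and $\sigma_{m,n}\to\infty$, fix $A>0$. By \eqref{eq:order}, increasing $m$ by one changes $\sigma_{m,n}$ by $O(n^{-1/2})$. We can therefore choose $m'\le m$ with $\sigma_{m',n}\to A$. The event $\{Y_n>A/2\}$ is increasing in the times, so Propositions~\ref{prop:order}(i) and~\ref{prop:lan} give
\[
\|B_{m\to n}-B_n\|\ge B_{m'\to n}(Y_n>A/2)-B_n(Y_n>A/2)\to2\Phi(A/2)-1 .
\]
Letting $A\to\infty$ proves the theorem.

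When $nL$ is bounded, \eqref{eq:order} gives $\sigma_{m,n}\asymp\min(m-n,n)/n^{1/2}$, which proves the corollary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Theorem~\ref{thm:uniform}, with \eqref{eq:order} and \eqref{eq:const}, gives the limit of $\|Q_n-B_n\|$; for $L\ge1$ use Proposition~\ref{prop:order}(ii). If $z=\infty$, the same argument gives $\|Q_m-B_m\|\to0$ along every sequence $m\ge n$, so $D(n,L)\to0$. Suppose next that $0<z<\infty$.

\smallskip\noindent(i) \emph{Lower bound.}
Let $\Pi$ be any population model and let $\nu$ be the law of $Y_n$ under $\Pi_n$, with $Y_n$ defined arbitrarily outside the support of $B_n$. For $0\le x<\sigma$, take $m=\lceil n/(1-x/\sigma)\rceil$. Then $\sigma_{m,n}\to x$ by \eqref{eq:const}. Deleting tips cannot increase total variation, so Proposition~\ref{prop:lan} gives
\[
\|\Pi_m-B_m\|\ge\|\Pi_n-B_{m\to n}\|\ge\|\nu-\cN(x,1)\|-o(1),
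\]
where the error does not depend on $\Pi$. Apply this to a finite grid of values of $x$, and then refine the grid. Since $\cN(x,1)$ is Lipschitz in $x$ in total variation, $\liminf D(n,L)\ge\Psi(\sigma)$.

\smallskip\noindent(ii) \emph{A population statistic.}
Use the representation of Appendix~\ref{app:tilt} for the infinite population, with $\theta=\theta(\infty,L)$, so that Lemma~\ref{lem:transfer} applies. For its first $m$ tips, write $K_j^{(m)}$ for the chain and $\bar K_j^{(m)}=mj/(m+j)$. Then $S_m=\sum_{j\ge2}(K_j^{(m)}-1)W_j$. Define
\[
S^*=\sum_{j\ge2}(\bar K_j^{(n)}-1)W_j,\qquad Y^*=(S^*-\bar s)/\omega,
\]
with the constants $\bar s$ and $\omega$ of $Y_n$. These depend only on the population's coalescent times.

Take any sequence $m\ge n$ with $n/m\to\lambda\in[0,1]$. We have
\[
S_m-S^*=\sum_{j\ge2}(K_j^{(m)}-\bar K_j^{(m)})W_j+\sum_{j\ge2}(\bar K_j^{(m)}-\bar K_j^{(n)})W_j .
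\]
By Lemma~\ref{lem:chain}, the expected absolute values of the terms in the first sum add up, under $\tP$, to at most
\[
Cm^{-1/2}\sum_j\min(j,m)/\rho_j=O\{m^{-1/2}\log(mL)\}=o(L^{1/2}),
\]
because $mL\to\infty$. The coefficients in the second sum lie between $0$ and $j^2/(n+j)$, so its variance under $\tP$ is at most $C/n=o(L)$. By Lemma~\ref{lem:transfer}(i), $S_m-S^*$ equals a deterministic quantity plus $o_p(L^{1/2})$ under the founder coalescent, and this quantity is zero when $m=n$.

By \eqref{eq:asym}, the scales of $Y_m$ and $Y_n$ are asymptotically equal and of order $L^{1/2}$. Proposition~\ref{prop:lan} shows that $Y^*=Y_n+o_p(1)$ has limit law $\cN(\sigma,1)$ and that $Y_m$ has limit law $\cN(\lambda\sigma,1)$. This identifies the deterministic shift:
\begin{equation}\label{eq:shift}
Y^*=Y_m+(1-\lambda)\sigma+o_p(1).
\end{equation}

\smallskip\noindent(iii) \emph{Upper bound.}
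Fix $\varepsilon>0$ and choose $\nu$ with $\sup_{0\le x\le\sigma}\|\nu-\cN(x,1)\|\le\Psi(\sigma)+\varepsilon$. Replacing the singular part of $\nu$ by an absolutely continuous measure of the same mass cannot increase these distances. After an approximation, we may thus assume that $g=d\nu/d\cN(\sigma,1)$ is continuous with compact support.

Let $\Pi$ be the infinite founder coalescent reweighted by $g(Y^*)/E\{g(Y^*)\}$. The weight does not depend on tip labels, so $\Pi$ is a population model. Also $E\{g(Y^*)\}\to1$. By \eqref{eq:shift} and Proposition~\ref{prop:lan}, $d\Pi_m/dB_m$ differs by $o(1)$ in $L^1(B_m)$ from
\[
g\{Y_m+(1-\lambda)\sigma\}\exp(\lambda\sigma Y_m-\lambda^2\sigma^2/2).
\]
Under $B_m$ the variable $Y_m$ is asymptotically standard normal, and hence
\[
\|\Pi_m-B_m\|\to\|\nu-\cN\{(1-\lambda)\sigma,1\}\|\le\Psi(\sigma)+\varepsilon .
\]
Every sequence $m\ge n$ has a subsequence along which $n/m$ converges, so $\limsup D(n,L)\le\Psi(\sigma)$.

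\smallskip\noindent(iv) \emph{The case $z=0$.}
The quantity $D(n,L)$ is nonincreasing in $n$. Comparing with sample size $\lceil z'L^{-3/2}\rceil$ and letting $z'\downarrow0$, it suffices to show that $\Psi(\sigma)\to1$ as $\sigma\to\infty$. For large $\sigma$, the segment $[0,\sigma]$ contains $J$ disjoint intervals of length $2J$. Any $\nu$ gives one of them mass at most $1/J$, while the normal law centred there gives it mass $2\Phi(J)-1$. Letting $J\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:events}]
Write $F_\infty(L)=E\{F_n(L-\xi)\}$, where $\xi$ is a sum of independent exponentials with rates $c_j$ $(j>n)$. Then $n\xi\to2$ in probability. Since $F_n$ is log-concave, $F_\infty(L)/F_n(L)\le E(e^{-\vartheta\xi})$, where $\vartheta=F_n'(L)/F_n(L)$. By Lemma~\ref{lem:deriv} and \eqref{eq:asym}, $\vartheta\sim\pi^2/(2L^2)$. The expectation therefore tends to zero when $nL^2\to0$.
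\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
By \eqref{eq:mean} and Lemma~\ref{lem:deriv}, whenever $x\to0$,
\begin{equation}\label{eq:score}
xe_n(x)=n-x\theta(n,x)+o(n^{1/2}).
\end{equation}
We use the tilted representation with $m=\infty$ and $\theta=\theta(\infty,L)$ for $Q_n$, and with $m=n$ and $\theta=\theta(n,L)$ for $B_n$. Lemma~\ref{lem:transfer} applies in both cases, and $LH=\sum_{j\ge2}c_{K_j}W_j$.

\smallskip\noindent(a) \emph{The case $\beta<\infty$.}
Under $Q_n$ we have $\bar K_j=nj/(n+j)$, and Lemma~\ref{lem:chain} gives $E|2c_{K_j}-\bar K_j^2|\le Cn^{3/2}$. Also $\sum_j\rho_j^{-1}=L$ and $\sum_j\rho_j^{-2}=O(L^3)$. By Lemma~\ref{lem:transfer}(i) and \eqref{eq:asym},
\[
\frac{2H}{n^2}=\frac1L\sum_{j\ge2}\frac{j^2}{(n+j)^2\rho_j}+o_p(1)\to\frac2\pi\int_0^\infty\frac{y^2}{(y+\beta/\pi)^2}\,\frac{dy}{1+y^2}=G(\beta)
\]
in probability, where the last step substitutes $y=\cot(\pi u/2)$.

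If $nx\to\gamma=2\alpha\tan\alpha\in(0,\infty)$, comparison of \eqref{eq:theta} with an integral gives $2\theta(n,x)/n^2\to\cot^2\alpha$. By \eqref{eq:score},
\begin{equation}\label{eq:G0}
\frac{2e_n(x)}{n^2}\to G_0(\gamma)=\int_0^1\frac{\tan^2\{\alpha(1-u)\}}{\tan^2\alpha}\,du .
\end{equation}
For $0<v<1$, the ratio $\tan(\alpha v)/\tan\alpha$ decreases strictly in $\alpha$, because $\sin(2\alpha v)>v\sin2\alpha$. So $G_0$ decreases strictly from $1/3$ to $0$. Since $2e_n(0)/n^2\to1/3$ and $e_n$ is decreasing, we obtain three conclusions. If $G(\beta)>1/3$, then $\hat L=0$ with probability tending to one. If $G(\beta)=1/3$, then $n\hat L\to0$. If $G(\beta)<1/3$, then $n\hat L\to G_0^{-1}\{G(\beta)\}$.

To finish (i), we show that $G(\beta)>G_0(\beta)$. Write $\beta=2\alpha\tan\alpha$. For $0<u<1$, we have $\sin(\alpha u)\ge(2\alpha/\pi)\sin(\pi u/2)$ and $\sin\{\alpha(1-u)\}\le\cos(\pi u/2)$. Therefore
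\[
\frac{\tan\alpha}{\tan\{\alpha(1-u)\}}-1=\frac{\sin(\alpha u)}{\cos\alpha\,\sin\{\alpha(1-u)\}}\ge\frac{2\alpha}{\pi\cos\alpha}\tan\frac{\pi u}2>\frac\beta\pi\tan\frac{\pi u}2 ,
\]
and the claim follows from \eqref{eq:G0}.

Under $B_n$, Lemma~\ref{lem:transfer}(i) gives $LH=\sum_jc_j/\rho_j+O_p(n^{1/2})=n-L\theta(n,L)+O_p(n^{1/2})$. If $0<\beta<\infty$, then $2H/n^2\to G_0(\beta)$, and so $\hat L/L\to1$.

\smallskip\noindent(b) \emph{The case $\beta=\infty$.}
With $q_j=\rho_jp_j$, decompose
\begin{equation}\label{eq:decomp}
LH=\Gamma-\theta\sum_{j\ge2}W_j+\theta\sum_{j\ge2}(1-p_j)W_j,\qquad\Gamma=\sum_{j\ge2}q_jW_j .
\end{equation}

Under $\tP$, the variable $\Gamma$ is the total compensator of the $n-1$ mergers in the subsample, and so is a sum of $n-1$ independent standard exponentials. We can write $\Gamma-(n-1)=\sum_j(q_jW_j-I_j)$, where the terms are martingale differences with conditional variances $p_j\le1$. Choose $\ell$ with $1/L\ll\ell\ll n$. The terms with $j\le\ell$ contribute $O_p(\ell^{1/2})$ under both $\tP$ and $P$, by Lemma~\ref{lem:transfer}(i). Lemma~\ref{lem:transfer}(ii) applies to the remaining terms. Hence $\zeta_n=(\Gamma-n)/n^{1/2}$ is asymptotically standard normal under $P$.

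By Lemma~\ref{lem:transfer}(i), the second term of \eqref{eq:decomp} is $-\theta L+O_p(L^{-1/2})=-\theta L+o_p(n^{1/2})$.

The third term vanishes under $B_n$. Under $Q_n$, put $\bar p_j=n^2/(n+j)^2=(\bar K_j/j)^2$. Since $|p_j-(K_j/j)^2|\le2M_j$, Lemma~\ref{lem:chain} gives $E|p_j-\bar p_j|\le Cn^{-1/2}$. Replacing $p_j$ by $\bar p_j$ thus causes an error $O_p(\theta Ln^{-1/2})=o_p(n^{1/2})$. We have $1-\bar p_j\le\min(1,2j/n)$ and $1-\bar p_j=2j/n+O(j^2/n^2)$. It follows that
\[
\sum_{j\ge2}\frac{1-\bar p_j}{\rho_j}=\frac{4\log(nL)+O(1)}n,\qquad
\sum_{j\ge2}\frac{(1-\bar p_j)^2}{\rho_j^2}=O\Big(\frac L{n^2}\Big).
\]
By Lemma~\ref{lem:transfer}(i) and \eqref{eq:asym}, the third term is $n^{1/2}\{b_n+o_p(1+b_n)\}$.

For $L/2\le x\le2L$, differentiating \eqref{eq:theta} gives $|\partial\theta(n,x)/\partial x|=1/\mu_0=O(L^{-3})$. Now $\theta(\infty,L)=\theta(n,L-\eta)$ for some $0\le\eta\le2/n$, so
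\[
L\{\theta(\infty,L)-\theta(n,L)\}=O(n^{-1}L^{-2})=o(n^{1/2}b_n).
\]
Collecting the three terms,
\begin{equation}\label{eq:LH}
LH=n-L\theta(n,L)+n^{1/2}\{\zeta_n+b_n+o_p(1+b_n)\}
\end{equation}
under $Q_n$. The same expansion holds under $B_n$ with $b_n$ replaced by zero. The derivative bound, \eqref{eq:score} and $1/L=o(n)$ also give, uniformly for $|y|\le1/2$,
\begin{equation}\label{eq:Le}
Le_n\{L/(1+y)\}=n-L\theta(n,L)+ny\{1+o(1)\}+o(n^{1/2}).
\end{equation}
The left side of \eqref{eq:Le} increases with $y$ and equals $LH$ at $y=\hat N/N-1$. Since $b_n/n^{1/2}=2\pi^2\log(nL)/(nL)^2\to0$, this root lies in $[-1/2,1/2]$ with probability tending to one. Equating \eqref{eq:LH} and \eqref{eq:Le} proves (ii) and completes (iii).
\end{proof}

\end{document}
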